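\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ted}{\mathit{ted}}
\newcommand{\CompTed}{\mathit{CompTed}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Square-Root Error Bounds for Approximate Partial Order Reduction
of Linear Paracontractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Approximate partial order reduction treats two actions as independent if they
commute up to an error $\eps$. For nonexpansive actions it charges $\eps$ for
every swap, so its error bound for a trace of length $n$ can be of order
$\eps n^2$. We ask whether swap errors can really accumulate at this rate in
averaging and consensus protocols. We consider linear actions, independent of
the discrete state, each of which fixes a subspace and contracts its orthogonal
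complement by a factor $\lambda<1$ in the Euclidean norm. For fixed $\lambda$
and a fixed number of actions, $K$ swaps cause an error of only
$O(\eps\sqrt K)$. For fixed $\lambda$ and any number of actions, the error is
$O(\eps n)$. Both bounds are independent of the dimension, and both are
attained by four actions on $\R^4$. If the independence graph is fixed and has
no induced four-cycle, the error drops further to $O(\eps\sqrt n)$. Hence, for
a fixed graph with at least one edge, the worst-case horizon over which one
execution represents its whole class is $\Theta(\eps^{-1})$ if the graph has
an induced four-cycle and $\Theta(\eps^{-2})$ otherwise. The existing bound
certifies a horizon of $\Theta(\eps^{-1/2})$.
\end{abstract}

\section{Introduction}

Partial order reduction explores one execution from each class of executions
that differ only in the order of commuting actions~\cite{godefroid}. Actions on
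numerical data seldom commute exactly. Fan, Huang, and Mitra~\cite{fhm}
therefore call two actions \emph{$\eps$-independent} if their two orders lead
to states at distance at most $\eps$. Their reachability algorithm simulates
one trace from each resulting class and covers the others by a ball around the
simulated state. The radius of this ball is called a \emph{trace equivalent
discrepancy factor} ($\ted$), and it determines which properties can be
verified.

The $\ted$ of~\cite{fhm} is obtained by propagating the error of each swap to
the end of the trace and adding up the results. For strict contractions, old
errors fade. An averaging step, however, fixes every state in which its
participants already agree, so its Lipschitz constant is $1$. The computed
$\ted$ is then $\eps K$, where $K$ is the number of concurrent pairs of events.
Since $K$ can be quadratic in the length $n$ of the trace, this bound can
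become vacuous after about $\eps^{-1/2}$ steps. \emph{Can the swap errors of
such actions really add up in this way?}

We show that they cannot. We study linear actions that fix a subspace and
contract its orthogonal complement by a factor $\lambda<1$. Different actions
may fix different subspaces, and nothing is assumed about the commutators of
dependent actions. Write $\kappa=1/(1-\lambda^2)$. Our main inequality bounds
the effect of a reordering by
\[
4\kappa\sqrt h\,\Big(\sum \eps_{ij}^2\Big)^{1/2}
\qquad\text{in place of}\qquad \sum\eps_{ij}.
\]
Here $\eps_{ij}$ ranges over the commutator norms of the swapped pairs. The
number $h$ is less than the number of actions and at most
$\lceil\log_2n\rceil$. If every $\eps_{ij}$ is at most $\eps$, the effect is
also at most $10\kappa\eps n$, with no factor $h$ (Theorem~\ref{thm:main}).
These bounds give a $\ted$ that can be used in the algorithm of~\cite{fhm} at
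essentially no extra cost (Theorem~\ref{thm:ted}).

A second square root can be gained from the shape of the independence relation.
Call two dependent pairs of actions a \emph{square} if each action of one pair
is independent of each action of the other. With $k$ actions and no square, the
error is at most $128k\kappa^3\eps\sqrt n$, even though $K$ may still be
quadratic (Theorem~\ref{thm:square}). One square is enough to produce an error
of order $\eps n$. This determines, for every fixed independence relation, the
order of the worst-case horizon over which one execution represents its class
(Theorem~\ref{thm:horizon}).

The proofs start from a simple observation. A commutator with an action is felt
only through the component of the state, or of the backward-propagated
observable, that the action contracts. These components are square-summable
along any one execution. The difficulty is that a reordering passes through
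many executions. We deal with this by splitting it into a few passes, each of
which can be analyzed using only its first and last execution.

\paragraph{Related work.}
The model and the bound that we improve are from~\cite{fhm}. We know of no
earlier bound for these actions that is sublinear in the number of swaps. Chao,
Reichardt, Sutherland, and Vidick~\cite{crsv} show that $n$ orthogonal
projections with pairwise commutators at most $\eps$ can be made to commute by
moving each of them by $O(n\eps)$. This needs all pairs to be independent, and
telescoping it over a product gives $O(\eps n^2)$ again. Commutator bounds for
product formulas~\cite{childs,liu} concern approximations of matrix
exponentials. Oswald and Zhou~\cite{oz} study how the order of relaxation steps
affects their convergence rate.

Paracontracting matrices go back to Nelson and Neumann~\cite{nn} and are used
in the analysis of consensus~\cite{xbl}. The square-summability mentioned above
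is classical. It is used in Halperin's theorem on products of
projections~\cite{halperin} and in the quantum union bound~\cite{gao}. Our
passes are the $321$-avoiding permutations~\cite{bjs}. The absence of squares
is the criterion for hyperbolicity of a right-angled Coxeter
group~\cite{moussong}, and the counting step in Theorem~\ref{thm:square} is an
elementary analogue of the thinness of geodesic bigons in such groups.

\section{Preliminaries}

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\|\cdot\|$ for the
induced matrix norm, and $[M,N]=MN-NM$. No constant in this paper depends
on~$d$.

\subsection{Paracontracting matrices}

\begin{definition}
Let $0\le\lambda<1$. A matrix $M$ is \emph{$\lambda$-paracontracting} if there
is an orthogonal projection $\Pi$ such that $M=(I-\Pi)+\Pi M\Pi$ and
$\|\Pi M\Pi\|\le\lambda$. Throughout, $\kappa=1/(1-\lambda^2)$.
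\end{definition}

Such a matrix has norm at most $1$. Its transpose and its positive powers are
$\lambda$-paracontracting with the same $\Pi$. The case $\lambda=0$ is that of
orthogonal projections.

Any matrix with $|Mx|<|x|$ whenever $Mx\ne x$ is $\lambda$-paracontracting for
some $\lambda$. Indeed, $M$ and $M^\top$ then have the same fixed space, so its
orthogonal complement is invariant, and compactness gives $\lambda<1$. This
covers all doubly stochastic matrices with positive diagonal, and all symmetric
matrices with spectrum in $(-1,1]$.

\begin{proposition}\label{prop:basic}
Let $M,M_1,\dots,M_n$ be $\lambda$-paracontracting, with projections
$\Pi,\Pi_1,\dots,\Pi_n$, and let $B$ be any matrix.
\begin{enumerate}
\item[(i)] If $|x_1|\le1$ and $x_{j+1}=M_jx_j$, then
$\sum_j|\Pi_jx_j|^2\le\kappa$.
\item[(ii)] If $|x|,|y|\le1$, then
$|\ip{y}{[M,B]x}|\le\|[M,B]\|\,(|\Pi x|+|\Pi y|)$.
\item[(iii)] For all $r\ge1$, $\|[M^r,B]\|\le4\kappa\|[M,B]\|$.
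\end{enumerate}
\end{proposition}
\begin{proof}
(i) We have $|x_{j+1}|^2\le|x_j|^2-(1-\lambda^2)|\Pi_jx_j|^2$. Sum over $j$.

(ii) Let $C=[M,B]$. Since $M(I-\Pi)=(I-\Pi)M=I-\Pi$, we have
$(I-\Pi)C(I-\Pi)=0$. Hence $C=\Pi C+(I-\Pi)C\Pi$, which gives the bound.

(iii) Expand $[M^r,B]=\sum_{i=0}^{r-1}M^iCM^{r-1-i}$. By (ii), the $i$-th term
has norm at most $\|C\|(\lambda^i+\lambda^{r-1-i})$. The sum is at most
$2\|C\|/(1-\lambda)\le4\kappa\|C\|$. \qed
\end{proof}

\subsection{Transition systems and traces}

We use the transition systems of~\cite{fhm}. A state has a finite-valued part
and a continuous part $x\in\R^d$, and there is a finite set $A$ of
deterministic actions. A \emph{trace} is a word over $A$. A \emph{potential
execution} applies a trace to a state without checking guards.

\begin{assumption}\label{as:main}
Each action $a$ updates the continuous part by $x\gets M_ax$, where $M_a$ is
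$\lambda$-paracontracting and does not depend on the finite-valued part.
\end{assumption}

For $\tau=a_1\cdots a_n$ we put $M_\tau=M_{a_n}\cdots M_{a_1}$. Balls around
the origin are invariant. As in~\cite[Example~3]{fhm}, independence is measured
on such a ball containing the initial states. We scale its radius to $1$, since
the radius cancels from all the $\ted$s below. The $\eps$-independence relation
$\sim$ is then a symmetric and irreflexive relation on $A$. Independent actions
commute on the finite-valued part and satisfy
\begin{equation}\label{eq:ind}
\|[M_a,M_b]\|\le\eps\qquad\text{whenever }a\sim b.
\end{equation}
Conversely, any symmetric and irreflexive relation satisfying~\eqref{eq:ind} is
the $\eps$-independence relation of a system with these matrices. For each
other pair of distinct actions, add a variable recording which of the two acted
last.

Two traces are \emph{equivalent}, written $\tau\equiv\tau'$, if they are
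connected by swaps of adjacent independent actions. The \emph{events} of $\tau$
are its occurrences of actions. We identify the $i$-th occurrence of an action
across equivalent traces. Order the events by the transitive closure of
``occurs earlier and is not independent''. The traces equivalent to $\tau$ are
exactly the linear extensions of this order~\cite{traces}. Incomparable events
are \emph{concurrent}, and $K(\tau)$ is the number of unordered concurrent
pairs.

A number $r$ is a \emph{$(\delta,\eps)$-$\ted$} for the potential execution of
$\tau$ from $x$ if $|M_{\tau'}x'-M_\tau x|\le r$ whenever $\tau'\equiv\tau$ and
$|x'-x|\le\delta$. For $|x|\le1$ we have
\begin{equation}\label{eq:delta}
|M_{\tau'}x'-M_\tau x|\le\delta+\|M_{\tau'}-M_\tau\|.
\end{equation}

The procedure $\CompTed$ of~\cite{fhm} describes an action by a
\emph{discrepancy function} $\beta_a$ with
$|M_ax-M_ax'|\le\beta_a(|x-x'|)$. If $M_a$ has a nonzero fixed vector, the best
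choice is $\beta_a(s)=s$. With these functions, appending an action to a trace
of length $t$ increases the computed radius by $\eps(t-p)$, where $p$ is the
least number of events that precede the new event in an equivalent trace. This
$p$ is the number of events below the new one, so $t-p$ counts the earlier
events concurrent with it. Thus $\CompTed$ returns
\begin{equation}\label{eq:old}
\delta+\eps K(\tau).
\end{equation}

\begin{example}[Group averaging]\label{ex:avg}
Each of $d$ agents holds a number. There are $k$ groups of $g\ge2$ agents, and
any two groups share at most one agent. The action of a group replaces the
values of its members by their mean. Its matrix is $I-\Pi_a$, where $\Pi_a$
projects onto the zero-sum vectors supported on the group, so $\lambda=0$.

Disjoint groups commute. If groups $a$ and $b$ share agent $z$, then
$\Pi_a\Pi_b=pq^\top$ with $p=\Pi_ae_z$ and $q=\Pi_be_z$. For $c=1-1/g$ we have
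$|p|^2=|q|^2=c$ and $\ip pq=c^2$, so $\|[M_a,M_b]\|=c\sqrt{1-c^2}$. Hence all
the actions are $\eps$-independent for $\eps=\sqrt{2/g}$. On the trace
$(ab)^m$, the bound~\eqref{eq:old} is $\delta+\eps m^2$, which exceeds the
diameter of the unit ball after $O(g^{1/4})$ steps.
\end{example}

\section{Reordering in one pass}

In this section and the next, we consider $n$ events, each with its own
$\lambda$-paracontracting matrix $M_j$, and we write
$\eps_{ij}=\|[M_i,M_j]\|$. For a word $u$ of events, $M_u$ is the product of
their matrices, with the first event applied first.

\begin{definition}
Let $u$ and $v$ be two orderings of the events. Event $j$ \emph{overtakes}
event $i$ in $(u,v)$ if $j$ follows $i$ in $u$ and precedes $i$ in $v$. The
pair $\{i,j\}$ is then \emph{inverted}. Let $\Inv(u,v)$ be the set of inverted
pairs, and let
\[
E(u,v)=\Big(\sum_{\{i,j\}\in\Inv(u,v)}\eps_{ij}^2\Big)^{1/2}.
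\]
We call $(u,v)$ a \emph{pass} if no event both overtakes and is overtaken.
\end{definition}

In a pass, the overtaken events have the same relative order in $u$ and in $v$.
We write $W_j$ for the word formed by the events that $j$ overtakes, in this
order.

\begin{lemma}\label{lem:one}
For every pass $(u,v)$,
\[
\|M_u-M_v\|\le2\sqrt\kappa\,\Big(\sum_j\|[M_j,M_{W_j}]\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Number the events so that $u=1\,2\cdots n$. Let $v^j$ list $1,\dots,j$ in the
order of $v$, followed by $j+1,\dots,n$. Then $v^0=u$ and $v^n=v$. For some
word $p_j$,
\[
v^{j-1}=p_j\,W_j\,j\,(j+1)\cdots n,\qquad v^{j}=p_j\,j\,W_j\,(j+1)\cdots n.
\]
Fix unit vectors $x,y$. Put $x_j=M_{p_j}x$ and
$y_j=M_{j+1}^\top\cdots M_n^\top y$. Let $J$ be the set of events with $W_j$
nonempty. Telescoping gives
\begin{equation}\label{eq:tele}
\ip{y}{(M_u-M_v)x}=\sum_{j\in J}\ip{y_j}{[M_j,M_{W_j}]x_j}.
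\end{equation}

An event $j\in J$ is not overtaken, so every event before it in $v$ is smaller
than $j$. Thus $p_j$ is the whole prefix of $v$ before $j$, and $x_j$ is the
state at which $j$ is applied in the execution of $v$ from $x$. By
Proposition~\ref{prop:basic}(i), $\sum_{j\in J}|\Pi_jx_j|^2\le\kappa$. Since
$y_{j-1}=M_j^\top y_j$, the same proposition gives
$\sum_j|\Pi_jy_j|^2\le\kappa$. Now bound each term of~\eqref{eq:tele} by
Proposition~\ref{prop:basic}(ii) and apply the Cauchy--Schwarz inequality. \qed
\end{proof}

Each commutator in Lemma~\ref{lem:one} is itself the error of a pass, so the
lemma can be applied a second time.

\begin{lemma}\label{lem:two}
For every pass $(u,v)$, $\|M_u-M_v\|\le4\kappa E(u,v)$.
\end{lemma}
\begin{proof}
The pair $(jW_j,W_jj)$ is a pass in which each event of $W_j$ overtakes
only~$j$. By Lemma~\ref{lem:one},
$\|[M_j,M_{W_j}]\|^2\le4\kappa\sum_{i\in W_j}\eps_{ij}^2$. Substitute this into
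Lemma~\ref{lem:one} for $(u,v)$. \qed
\end{proof}

\section{Effect of arbitrary reorderings}

\subsection{Factoring a reordering into passes}

A \emph{factorization} of $(u,v)$ into $h$ passes is a sequence
$u=u^0,\dots,u^h=v$ such that each $(u^{l-1},u^l)$ is a pass and $\Inv(u,v)$ is
the disjoint union of the sets $\Inv(u^{l-1},u^l)$. The second condition
ensures that no pair outside $\Inv(u,v)$ is ever swapped. Such a pair may have
a large commutator.

\begin{lemma}\label{lem:halve}
Every $(u,v)$ has a factorization into $\lceil\log_2n\rceil$ passes with the
following property. Each pair inverted in pass $l$ occupies, in $v$, a pair of
positions from a set $S_l$. The set $S_l$ depends only on $n$ and $l$, and
$|S_l|\le2^{1-l}\binom n2$.
\end{lemma}
\begin{proof}
At level $0$, all of $v$ is one block. To obtain level $l$, cut each block of
level $l-1$ into a first and a second half whose sizes differ by at most one.
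Let $u^l$ list the blocks of level $l$ in the order of $v$, with the events of
each block in the order of $u$. Then $u^0=u$, and $u^l=v$ for
$l=\lceil\log_2n\rceil$.

In $(u^{l-1},u^l)$, only events of first halves overtake, and only events of
second halves are overtaken. So it is a pass. A pair can change order only at
the level where it is separated, and it then takes its order in $v$. So we have
a factorization. Let $S_l$ consist of the pairs of positions in a common block
of level $l-1$. These blocks have size at most
$\lceil n/2^{l-1}\rceil\le1+(n-1)/2^{l-1}$, which gives the bound on $|S_l|$.
\qed
\end{proof}

The number of passes can also be bounded independently of $n$. The
\emph{width} of $(u,v)$ is the largest size of a set of pairwise inverted
events.

\begin{lemma}\label{lem:width}
If $(u,v)$ has width $w\ge1$, it has a factorization into at most $w-1$ passes.
\end{lemma}
\begin{proof}
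If $w=1$ then $u=v$, so let $w\ge2$. In this proof ``overtakes'' always refers
to $(u,v)$. This relation is transitive. Let $X$ be the set of events that are
not overtaken. Starting from $u$, whenever an event of $X$ immediately follows
an event that it overtakes, swap the two. Let $u'$ be the ordering at which
this process stops. Each swap moves an event of $X$ ahead of an event outside
$X$ and puts the pair in its order in $v$. Hence $(u,u')$ is a pass, and
$\Inv(u,v)$ is the disjoint union of $\Inv(u,u')$ and $\Inv(u',v)$. By
induction, it suffices to show that $(u',v)$ has width at most $w-1$.

Suppose that $c_1,\dots,c_w$ are pairwise inverted in $(u',v)$, listed in their
order in $u'$. They have the same order in $u$, and each overtakes the previous
ones. We have $c_w\in X$, since an event overtaking $c_w$ would give $(u,v)$
width at least $w+1$. Also $c_{w-1}\notin X$.

Let $z$ be the last event outside $X$ that precedes $c_w$ in $u'$, and let
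$x\in X$ be the event right after $z$. The process has stopped, so $z$ precedes
$x$ in $v$. The events of $X$ have the same order in $u'$ and in $v$, so $x$
equals or precedes $c_w$ in $v$. Finally, $c_w$ precedes $c_{w-1}$ in $v$.
Therefore $z$ precedes $c_{w-1}$ in $v$, and in particular $z\ne c_{w-1}$.

By its choice, $z$ follows $c_{w-1}$ in $u'$. Both lie outside $X$, so $z$ also
follows $c_{w-1}$ in $u$. Thus $z$ overtakes $c_{w-1}$. As $z\notin X$, some
$z'$ overtakes $z$. Then $c_1,\dots,c_{w-1},z,z'$ are $w+1$ events pairwise
inverted in $(u,v)$, a contradiction. \qed
\end{proof}

\subsection{The reordering inequality}

\begin{theorem}[Reordering]\label{thm:main}
Let $u,v$ be orderings of $n\ge2$ events with $\lambda$-paracontracting
matrices. Let $w$ be the width of $(u,v)$ and
$h=\min\{w-1,\lceil\log_2n\rceil\}$.
\begin{enumerate}
\item[(i)] $\|M_u-M_v\|\le4\kappa\sqrt h\,E(u,v)$.
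\item[(ii)] If $\eps_{ij}\le\eps$ for all inverted pairs, then
$\|M_u-M_v\|\le10\kappa\eps n$.
\item[(iii)] $\|M_u-M_v\|\le20\kappa F$, where $F^2=\sum_{i<j}\eps_{ij}^2$ is
the sum over all pairs.
\end{enumerate}
\end{theorem}
\begin{proof}
For any factorization, put $E_l=E(u^{l-1},u^l)$. Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:sum}
\|M_u-M_v\|\le4\kappa\sum_lE_l,\qquad\text{where}\quad\sum_lE_l^2=E(u,v)^2.
\end{equation}

(i) By Lemmas~\ref{lem:halve} and~\ref{lem:width}, there is a factorization
into at most $h$ passes. Apply the Cauchy--Schwarz inequality
to~\eqref{eq:sum}.

(ii) The factorization of Lemma~\ref{lem:halve} has
$E_l\le\eps\sqrt{|S_l|}\le\eps n2^{-l/2}$, and
$4\sum_{l\ge1}2^{-l/2}=4(1+\sqrt2)<10$.

(iii) Let $\rho$ be a uniformly random ordering, and apply
Lemma~\ref{lem:halve} to $(u,\rho)$. A given pair of events occupies a pair of
positions from $S_l$ with probability at most $2^{1-l}$. Conditioned on this,
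it is inverted with probability $1/2$. Hence
$\mathbb E[E_l]\le\mathbb E[E_l^2]^{1/2}\le2^{-l/2}F$, and~\eqref{eq:sum} gives
$\mathbb E\|M_u-M_\rho\|\le10\kappa F$. The same holds for $v$, and the
triangle inequality finishes the proof. \qed
\end{proof}

\section{Reachability with smaller discrepancy factors}

\subsection{Arbitrary independence relations}

\begin{theorem}[Square-root $\ted$]\label{thm:ted}
Suppose Assumption~\ref{as:main} holds. Let $\omega$ be the largest number of
pairwise independent actions. Let $\tau$ have length $n\ge2$, and put
$K=K(\tau)$ and $h=\min\{\omega-1,\lceil\log_2n\rceil\}$. Then
\[
\delta+\eps\cdot\min\big\{K,\ 4\kappa\sqrt{hK},\ 10\kappa n\big\}
\]
is a $(\delta,\eps)$-$\ted$ for the potential execution of $\tau$ from any
state with $|x|\le1$.
\end{theorem}
\begin{proof}
The first bound is~\eqref{eq:old}. Let $\tau'\equiv\tau$. Every pair inverted
in $(\tau,\tau')$ is concurrent, so its actions are distinct and independent.
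Hence $E(\tau,\tau')\le\eps\sqrt K$, and the width is at most $\omega$. Apply
Theorem~\ref{thm:main}(i), (ii), and~\eqref{eq:delta}. \qed
\end{proof}

The soundness proof for the reachability algorithm of~\cite{fhm} uses only the
fact that the stored radii are $\ted$s, so these radii can be substituted.
By~\eqref{eq:old}, that algorithm already computes the increments of $K(\tau)$.
The number of actions can be used as an upper bound on $\omega$, so the only
new input is $\lambda$.

\subsection{Independence relations without squares}

\begin{definition}
A \emph{square} consists of four distinct actions $a,a',b,b'$ such that
$a\not\sim a'$, $b\not\sim b'$, and each of $a,a'$ is independent of each of
$b,b'$. Equivalently, it is an induced four-cycle in the graph $(A,\sim)$.
\end{definition}

\begin{theorem}[No squares]\label{thm:square}
Suppose Assumption~\ref{as:main} holds, there are $k$ actions, and $\sim$ has
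no square. For all equivalent traces $\tau,\tau'$ of length $n$,
\[
\|M_\tau-M_{\tau'}\|\le128\,k\kappa^3\eps\sqrt n.
\]
If the actions are orthogonal projections, the bound improves to
$8k\eps\sqrt n$. Adding $\delta$ gives a $(\delta,\eps)$-$\ted$ from any state
with $|x|\le1$.
\end{theorem}
\begin{proof}
Let $\eta=16\kappa^2\eps$. Applying Proposition~\ref{prop:basic}(iii) twice
gives
\begin{equation}\label{eq:pow}
\|[M_a^r,M_b^s]\|\le\eta\qquad\text{for all }a\sim b\text{ and }r,s\ge1.
\end{equation}
For projections, \eqref{eq:pow} holds with $\eta=\eps$, and $\kappa=1$. In both
cases it suffices to prove the bound $8k\kappa\eta\sqrt n$.

\smallskip\noindent\textbf{Runs.}
Link two consecutive occurrences of $a$ in $\tau$ if all actions between them
are independent of $a$. An \emph{$a$-run} is a maximal sequence of linked
occurrences, possibly a single one. Dependent events have the same order in all
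equivalent traces, so equivalent traces have the same runs. Moreover, the
following hold.
\begin{enumerate}
\item[(a)] If $a\not\sim c$, an $a$-run lies entirely before or entirely after
each $c$-run other than itself. It lies on the same side in all equivalent
traces.
\item[(b)] Between any two $a$-runs there is a run of some action $a'\ne a$
with $a'\not\sim a$. By (a), it lies between them in all equivalent traces.
\end{enumerate}

\noindent\textbf{Gathering the runs.}
Process the actions one at a time. When processing $a$, delay the events of
each $a$-run until they form a contiguous block ending at the last event of the
run. From then on, treat a gathered run of length $r$ as a single event with
the $\lambda$-paracontracting matrix $M_a^r$. Only independent actions are
swapped, so the underlying trace stays equivalent to $\tau$ and keeps its runs.
Runs gathered earlier stay contiguous.

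Each of these $k$ steps is a pass. Its overtaking events are those lying
between occurrences of $a$ in one run, and they overtake only occurrences of
$a$. For such an event $j$, the matrix $M_{W_j}$ is a power of $M_a$, and $M_j$
is a power of some $M_b$ with $b\sim a$. By Lemma~\ref{lem:one}
and~\eqref{eq:pow}, each step changes the product by at most
$2\sqrt\kappa\,\eta\sqrt n$. Let $u$ and $v$ be the orderings of the runs
obtained in this way from $\tau$ and $\tau'$. Then
\begin{equation}\label{eq:gather}
\|M_\tau-M_u\|+\|M_{\tau'}-M_v\|\le4k\sqrt\kappa\,\eta\sqrt n.
\end{equation}

\noindent\textbf{Counting inverted runs.}
By (a), runs inverted in $(u,v)$ belong to independent actions. Fix $a\sim b$.
Suppose that two $a$-runs are both inverted with each of two $b$-runs. Neither
$b$-run lies between the two $a$-runs in $u$, since the $a$-runs would then be
inverted with each other. The same holds with $a$ and $b$ exchanged. So both
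$a$-runs precede both $b$-runs in one of $u,v$, and follow them in the other.

By (b), choose an $a'$-run between the $a$-runs and a $b'$-run between the
$b$-runs. Each of the three runs on one side is inverted with each of the three
on the other. Thus each of $a,a'$ is independent of each of $b,b'$. Since
$\sim$ is irreflexive, these four actions are distinct and form a square, a
contradiction.

The $b$-runs inverted with a given $a$-run form an interval in the sequence of
$b$-runs. We have just shown that a pair of consecutive $b$-runs lies in the
interval of at most one $a$-run. If $n_a$ and $n_b$ count the $a$-runs and
$b$-runs, the sizes of these intervals therefore sum to at most $n_a+n_b$.
Summing over pairs of actions gives $|\Inv(u,v)|\le(k-1)n$.

The width of $(u,v)$ is at most $k$. Theorem~\ref{thm:main}(i)
and~\eqref{eq:pow} give $\|M_u-M_v\|\le4\kappa(k-1)\eta\sqrt n$. Together
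with~\eqref{eq:gather}, this proves the bound $8k\kappa\eta\sqrt n$. The last
claim of the theorem follows from~\eqref{eq:delta}. \qed
\end{proof}

\begin{example}\label{ex:avg2}
The independence relation of Example~\ref{ex:avg} has no square, so
$\delta+8k\sqrt{2n/g}$ is a $\ted$. For fixed $k$, it is informative up to a
horizon of order $g$, as opposed to $g^{1/4}$.

This order cannot be improved if two groups $a,b$ share an agent. On the plane
spanned by $p$ and $q$, they act as projections onto two lines whose angle has
cosine $c=1-1/g$. For projections onto unit vectors $f,f'$ with
$\ip{f}{f'}=c\ge0$, the traces $(ab)^m$ and $a^mb^m$ have matrices
$c^{2m-1}f'f^\top$ and $cf'f^\top$. Their distance is
\begin{equation}\label{eq:lines}
c\,(1-c^{2m-2}),
\end{equation}
which is bounded away from $0$ at $m=g$.
\end{example}

\section{Tightness of the bounds}

We first show that $E(u,v)$ is the right quantity for every reordering and
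every choice of small commutator bounds.

\begin{proposition}\label{prop:tensor}
Let $u\ne v$ be orderings of $n$ events. For each $e\in\Inv(u,v)$ choose
$s_e\ge0$, with $S^2=\sum_es_e^2\le1$. There are orthogonal projections
$M_1,\dots,M_n$ such that each inverted pair $e$ has commutator norm at most
$s_e$, all other pairs commute, and $\|M_u-M_v\|\ge S(1-S^2)$.
\end{proposition}
\begin{proof}
Take the tensor product of one copy of $\R^2$ for each inverted pair. Let
$e=\{i,j\}$, with $i$ first in $u$. Choose unit vectors $f_e,g_e$ with inner
product $(1-s_e^2)^{1/2}$. On factor $e$, let $M_i$ project onto $f_e$, let
$M_j$ project onto $g_e$, and let all other events act as the identity.

For unit vectors $f,g$ with inner product $c$,
\begin{equation}\label{eq:rankone}
\|[ff^\top,gg^\top]\|=|c|\,\|fg^\top-gf^\top\|=|c|\sqrt{1-c^2}.
\end{equation}
Two events act nontrivially on a common factor only if they are inverted, and
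then on just one. This gives the commutator bounds.

Put $f=\bigotimes f_e$, $g=\bigotimes g_e$, and $c=\ip fg$. Then
$M_u=c\,gf^\top$ and $M_v=c\,fg^\top$, so $\|M_u-M_v\|=c\sqrt{1-c^2}$. Finally,
$c^2=\prod(1-s_e^2)\ge1-S^2$ and $1-c^2\ge1-\exp(-S^2)\ge S^2(1-S^2)$. \qed
\end{proof}

This construction uses $n$ different actions and a large dimension. Four
actions in dimension four suffice to match the dependence on $n$, $K$, and
$\kappa$ in Theorem~\ref{thm:ted}.

\begin{proposition}\label{prop:four}
Let $a_+,a_-,b_+,b_-$ form a square, with $a_+\not\sim a_-$ and
$b_+\not\sim b_-$. Let $0\le\lambda<1$, let $m\ge6\kappa$ be an integer, and
let $0<\eps\le1/(\kappa m)$. There are symmetric $\lambda$-paracontracting
$4\times4$ matrices satisfying~\eqref{eq:ind} such that the equivalent traces
$\tau=(a_+a_-)^m(b_+b_-)^m$ and $\tau'=(b_+b_-)^m(a_+a_-)^m$, of length $n=4m$,
satisfy
\[
\|M_\tau-M_{\tau'}\|\ \ge\ \frac{\kappa\eps m}{9}
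=\frac{\kappa\eps\sqrt{K(\tau)}}{18}=\frac{\kappa\eps n}{36}.
\]
\end{proposition}
\begin{proof}
Choose unit vectors $f,g\in\mathrm{span}(e_1,e_2)$ with
$\ip fg=s=\kappa\eps m/3\le1/3$. Choose $\theta$ with
$\sin^2\theta=3\kappa/m\le1/2$. Identify the actions with the unit vectors
\[
a_\pm=\sin\theta\,f\pm\cos\theta\,e_3,\qquad
b_\pm=\sin\theta\,g\pm\cos\theta\,e_4,
\]
and give each action $z$ the matrix $M_z=I-(1-\lambda)zz^\top$.
By~\eqref{eq:rankone}, independent actions have commutator norm at most
$(1-\lambda)^2s\sin^2\theta=(1-\lambda)^2\kappa^2\eps\le\eps$.

Let $U=(M_{a_-}M_{a_+})^m$ and $V=(M_{b_-}M_{b_+})^m$. The matrix $U$ preserves
the plane $H=\mathrm{span}(f,e_3)$ and is the identity on $H^\perp$. Take a
unit vector $x\in H$, and put $\alpha=\ip{a_+}{x}$ and
$\beta=\ip{a_-}{M_{a_+}x}$. Then $|\ip{a_-}{x}|\le|\alpha|+|\beta|$, so
\[
2\sin^2\theta\le\ip{a_+}{x}^2+\ip{a_-}{x}^2\le3(\alpha^2+\beta^2).
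\]
Hence $|M_{a_-}M_{a_+}x|^2=1-(\alpha^2+\beta^2)/\kappa\le1-2/m$, and $U$ has
norm at most $1/e$ on $H$. The same statements hold for $V$ and
$H'=\mathrm{span}(g,e_4)$.

Put $N=I-U$ and $N'=I-V$. Then $|Nf|\ge1-1/e$ and $\ip{g}{N'g}\ge1-1/e$. Let
$y\in\mathrm{span}(e_1,e_2)$ be a unit vector orthogonal to $f$. We have
$Ny=0$ and $N'y=\ip gy\,N'g$, where $|\ip gy|=\sqrt{1-s^2}$. The orthogonal
projection of $N'g\in H'$ onto $H$ is $s\ip{g}{N'g}f$. Therefore
\[
|[U,V]y|=|NN'y|\ge s\sqrt{1-s^2}\,(1-1/e)^2\ge s/3=\kappa\eps m/9.
\]
It remains to note that $M_{\tau'}-M_\tau=[U,V]$ and $K(\tau)=4m^2$. \qed
\end{proof}

Choosing $\lambda$ so that $\kappa=m/6$ gives an error of at least
$\eps K(\tau)/216$. So without a bound on $\lambda$, the linear
bound~\eqref{eq:old} is tight up to a constant, even for symmetric
paracontracting matrices.

We can now determine how long a single execution represents its class. Fix
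$(A,\sim)$ and $\lambda$. Let $T(\eps)$ be the largest $n$ such that
$\|M_\tau-M_{\tau'}\|\le1/20$ for all equivalent traces of length at most $n$
and all $\lambda$-paracontracting matrices, of any dimension, that
satisfy~\eqref{eq:ind}.

\begin{theorem}[Horizon]\label{thm:horizon}
Suppose that at least one pair of actions is independent. As $\eps\to0$,
\[
T(\eps)=\begin{cases}
\Theta(\eps^{-1})&\text{if $\sim$ has a square,}\\
\Theta(\eps^{-2})&\text{otherwise.}
\end{cases}
\]
The implied constants depend only on $|A|$ and $\lambda$.
\end{theorem}
\begin{proof}
The lower bounds on $T$ follow from Theorems~\ref{thm:main}(ii)
and~\ref{thm:square}. For the upper bounds, let $\eps\le1/6$. We use orthogonal
projections, which are $\lambda$-paracontracting for every $\lambda$, and give
all unused actions the identity matrix.

If there is a square, apply Proposition~\ref{prop:four} with $\lambda=0$ and
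$m=\lfloor1/\eps\rfloor$. At length $4m$ the error is at least
$\eps m/9\ge5/54>1/20$.

Otherwise, let two independent actions project onto two lines in $\R^2$ whose
angle has cosine $c=\sqrt{1-\eps^2}$. By~\eqref{eq:rankone},
condition~\eqref{eq:ind} holds. For $m=\lceil\eps^{-2}\rceil+1$, the
error~\eqref{eq:lines} at length $2m$ is at least $c(1-1/e)>1/20$. \qed
\end{proof}

In both cases, the bound~\eqref{eq:old} exceeds $1/20$ on the trace $a^mb^m$,
with $a\sim b$, at a length of order $\eps^{-1/2}$.

\section{Conclusion}

For linear actions that are $\lambda$-paracontracting in the Euclidean norm,
swap errors combine as a root sum of squares, up to the factor
$4\kappa\sqrt h$. For a fixed independence relation and fixed $\lambda$, this
extends the guaranteed horizon of approximate partial order reduction from
order $\eps^{-1/2}$ to order $\eps^{-1}$, and to order $\eps^{-2}$ when there
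is no square. Neither order can be improved.

Two questions remain. We do not know whether the factor $\sqrt h$ in
Theorem~\ref{thm:main}(i) is needed. It is a constant for a fixed set of
actions, and it is absent from parts (ii) and (iii). Our proofs also use
linearity, and they use one matrix for each event in every ordering. They do
not cover nonlinear actions, or affine actions whose offsets depend on the
discrete state, such as those in the platoon and heating models of~\cite{fhm}.
It would be useful to know which of these systems admit square-root bounds.

\end{document}
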